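# A Fourth-Moment Threshold for the Regret of Affine Adaptive Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasileiou, Zhang and Zhang steer a strongly monotone polynomial game with unknown costs at almost-sure regret $O(\sqrt t\log t)$, provided that the shocks to the agents' marginal costs are bounded. We determine how far boundedness can be relaxed. We keep their regret and their affine incentives, which pass through the desired action–payment profile. The shocks are i.i.d. and centered, with an unknown law and a finite $a$-th moment. The best almost-sure guarantee is then $t^{(a+2)/(3a)}$ for $1<a<4$, and $\sqrt{t\log t\log\log t}$ for $a=4$. A planner who knows $a$ and the incentives it has issued attains this order. No such affine policy guarantees a smaller order, even for one agent with a quadratic cost. The bound $O(\sqrt t\log t)$ therefore survives exactly when $a\ge4$, and finite variance yields only $t^{2/3}$. Not knowing $a$ costs at most a polylogarithmic factor. With convex incentives and exactly observed actions, the threshold falls from $4$ to $4/3$.

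## 1 Introduction

Prices, tolls and subsidies act on agents whose options are limited. A household cannot consume less than nothing, and a generator cannot exceed its capacity. A large change in preferences drives an agent to such a limit. The planner sees that the limit was reached, but not how far the agent wanted to go.

This matters when preferences must be learned. In the No-Regret Adaptive Incentive Design (RAID) framework of Vasileiou, Zhang and Zhang [1], a planner issues affine incentives and observes the resulting Nash equilibria. When random shocks perturb the marginal costs, their Theorem 4 gives regret $O(\sqrt t\log t)$ almost surely. It requires shocks that are bounded and small relative to the action set. Their measurement noise, in contrast, needs only a moment of order above two.

We show that the shocks cannot be treated as generously. The following heuristic explains the rate. A law with $a$ moments can place mass about $M^{-a}$ at distance $M$. Locating this mass takes about $M^a$ incentives of size $M$, each with regret about $M^2$. Ignoring it biases the incentive by $M^{1-a}$, at a cost of $tM^{2-2a}$ over $t$ rounds. The two costs agree when $M^{3a}=t$, where both equal $t^{(a+2)/(3a)}$. This exceeds $\sqrt t$ exactly when $a<4$.

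### 1.1 Related Works

#### 1.1.1 Adaptive Incentives

Ratliff and Fiez [2] study incentive design with simultaneous estimation of costs. Almost-sure regret upper bounds appear in [3] for uncoupled agents, in [1] for coupled agents and bounded shocks, and in [4] for linear-quadratic dynamic games. Güçlü, Bose and Başar [5] obtain minimax rates for a quadratic Gaussian game with a manipulating follower and unconstrained actions. The closest work is [1], whose game and regret we adopt. We know of no earlier sharp rates for that model with unbounded shocks.

#### 1.1.2 Censored and One-Bit Estimation

Recovering a latent mean by integrating responses against a flat distribution of probes is Lewbel's special-regressor idea [6]. Khan and Lewbel [7] apply it to truncated regression. Khan and Tamer [8] show that such parameters can have slow, tail-dependent rates. Lau and Scarlett [9] estimate a mean from one-bit queries spread over geometrically growing cells. Our estimators borrow these devices, along with residual trimming in the spirit of Powell [10]. Here, however, the cost of a query grows with its size, and the censoring points are set by an equilibrium of an unknown game.

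#### 1.1.3 Heavy Tails and Lower Bounds

The exponent $2/a-1$ in Section 5 is the usual cumulative error of uncensored heavy-tailed mean estimation. Zhao [11] obtains it for bilateral trade. Our lower bounds combine many scales in one instance, as in individual lower bounds for learning [12]. At $a=4$ we adapt Farrell's argument [13] for iterated logarithms in sequential testing.

### 1.2 Contributions

All results concern strongly monotone polynomial games on a box, with i.i.d. centered shocks and exactly observed actions.

First, we prove a lower bound for every policy that uses the affine incentives of [1] (Theorem 1). It holds with probability one on a single instance, for every number of agents and every admissible social cost.

Second, we match it for $1<a\le4$, including the logarithms at $a=4$ (Theorem 2). The algorithm needs neither the exploration margin nor the repeated trials of [1], but it uses the exact values of its own probes. A variant that does not know $a$ loses at most a factor $\log^4t$ (Theorem 3).

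Third, we show that affine incentives are suboptimal for learning, although they are optimal among separable convex incentives when costs are known [1, Lemma 1]. A thin convex barrier improves the regret by a power of $t$ for every $1<a<4$ (Theorem 4).

| Moments | Affine incentives | Convex incentives |
|---|---|---|
| $1<a<4/3$ | $t^{(a+2)/(3a)}$, optimal | $t^{2/a-1}$, optimal |
| $4/3\le a<4$ | $t^{(a+2)/(3a)}$, optimal | at most $\sqrt t\,(\log\log t)^{2n+3}$ |
| $a=4$ | $\sqrt{t\log t\log\log t}$, optimal | at most $\sqrt t\,(\log\log t)^{2n+3}$ |

### 1.3 Paper Organization and Notations

Sections 2 and 3 give the model. Section 4 treats affine incentives, Section 5 treats convex ones, and Section 6 concludes. The appendices contain the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. The all-ones vector is $\mathbf 1$, the coordinate vectors are $\mathbf e_i$, and $s_+=\max\{s,0\}$. Constants $C$ may change between lines. Constants in almost-sure $O(\cdot)$ bounds may depend on the instance and the sample path.

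## 2 Preliminaries

### 2.1 The Game

Each of $n$ agents chooses $x_i\in[\underline x_i,\bar x_i]$, and $\mathcal X$ is the product of these intervals. The nominal costs $\ell_i$ have pseudo-gradient $G_0(x)=(\partial\ell_i/\partial x_i)_i=\Theta^*\Phi(x)$. Here $\Phi$ lists the monomials of degree at most $d$, where $d\ge1$, and the type matrix $\Theta^*$ is unknown. The social cost $\Psi(x,u)$ depends on the actions and on the payments $u\in\mathbb R^n$.

**Assumption 1.** $\Psi$ is jointly convex and $L_\Psi$-Lipschitz on $\mathcal X\times\mathbb R^n$. It has a unique minimizer $(x^\dagger,u^\dagger)$, and $x^\dagger\in\operatorname{int}\mathcal X$.

**Assumption 2.** For some $m>0$ and some positive diagonal matrix $R$, the symmetric part of $R\nabla G_0(x)$ is at least $mI$ on $\mathcal X$.

After translations, we take $x^\dagger=0$, $u^\dagger=0$ and $\Psi(0,0)=0$. This changes $\Theta^*$ by a known invertible linear map. Fix $\sigma\in(0,1]$ such that $\mathcal X$ contains the ball of radius $3\sigma$ about $0$. Write $\Phi=(1,\zeta)$ and $\Theta^*=(-p^*,K^*)$, so that

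$$G_0(x)=K^*\zeta(x)-p^*,\qquad \zeta(0)=0.\tag{1}$$

We call $K^*$ the *slope matrix*. The vector $p^*$ is the optimal incentive of [1].

### 2.2 Response Maps

Given a shock $v\in\mathbb R^n$ and convex incentives $\gamma_i$, agent $i$ minimizes $\ell_i(x)+v_ix_i+\gamma_i(x_i)$. Put $Z=p^*-v$. A point $x\in\mathcal X$ is an equilibrium exactly when, for every $i$,

$$\gamma_i'(x_i)+[K^*\zeta(x)]_i-Z_i\quad\begin{cases}\ge0,&x_i=\underline x_i,\\ =0,&\underline x_i<x_i<\bar x_i,\\ \le0,&x_i=\bar x_i.\end{cases}\tag{2}$$

After multiplication by $R$, this is a strongly monotone variational inequality. It therefore has a unique solution [14, Theorem 2.3.3]. The same holds for the remaining agents when one action is frozen.

Let $S(y)$ be the solution for $\gamma=0$ and $Z=y$. Adding the inequalities for $y$ and $y'$ gives
$$m\|S(y)-S(y')\|^2\le(y-y')^\top R\,(S(y)-S(y')),$$
so $S$ is Lipschitz. The incentive $\gamma(x)=p\circ x$ elicits the response $S(Z-p)$ and the social cost

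$$F(p,Z)=\Psi\big(S(Z-p),\,p\circ S(Z-p)\big).$$

For two responses $x,x'$ we have $p\circ x-p^*\circ x'=(p-p^*)\circ x+p^*\circ(x-x')$. Hence

$$|F(p,Z)-F(p^*,Z)|\le C\|p-p^*\|\quad\text{for all }p,Z.\tag{3}$$

## 3 Problem Formulation

**Assumption 3 ($a$ moments).** The shocks $v(t)$ are i.i.d., with $\mathbb Ev=0$ and $\mathbb E\|v\|^a<\infty$, where $a>1$. Their law is unknown, and their coordinates may be dependent.

In particular, $p^*=\mathbb EZ$. A *policy* knows $\mathcal X$, $\Psi$ and $d$. It chooses each incentive measurably from the past and from independent randomization, and then observes the response $x(t)$. The payment is $u(t)=(\gamma_i(x_i(t)))_i$.

- An *affine policy* uses $\gamma(x)=p(t)\circ x$. This is the family used in [1]: the separable affine maps through $(x^\dagger,u^\dagger)$.
- A *convex policy* uses convex $C^2$ functions $\gamma_i$ with $\gamma_i(0)=0$.

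As in [1], regret is measured against an oracle that issues $p^*$ and faces the same shocks:

$$\mathcal J_t=\sum_{\tau\le t}\big|\Psi(x(\tau),u(\tau))-F(p^*,Z(\tau))\big|^2 .$$

**Problem 1.** Call a positive sequence $b_t$ *attainable with $a$ moments* if one policy satisfies $\mathcal J_t=O(b_t)$ a.s. for every game and shock law obeying Assumptions 2 and 3. Find the smallest attainable order.

**Remark 1.** In [1], a round may contain three independent responses to one incentive, of which only one is charged. Our lower bounds allow this in every round, while our algorithms use one response. The estimator in [1] also reads $p(t)$ with noise. We let the planner know what it issued. For Theorem 2, all probes can be drawn in advance and shared with a separate estimator.

## 4 Regret under Unbounded Shocks: The Affine-Incentive Case

Define

$$\rho_a(t)=t^{(a+2)/(3a)}\quad(1<a<4),\qquad \rho_4(t)=\sqrt{t\log t\log\log t}.$$

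### 4.1 A Lower Bound for Every Policy

**Theorem 1.** *Fix $n,d\ge1$, and let $\mathcal X$ and $\Psi$ satisfy Assumption 1. Let $1<a\le4$ and $0<b_t=o(\rho_a(t))$. For every affine policy there are a game with $G_0(x)=x-p^*$ and a shock law satisfying Assumption 3 such that*
$$\limsup_{t\to\infty}\mathcal J_t/b_t=\infty\quad\text{a.s.}$$

*Proof.* See Appendix A.1.

The hard games have uncoupled quadratic costs and a known slope matrix, and their shocks have a bounded density. The difficulty comes from the limits on the actions and the cost of probing beyond them.

### 4.2 Type Estimation from Interior and Saturated Responses

We estimate $K^*$ from interior responses and $p^*$ from saturated ones. Estimation proceeds in epochs $k=1,2,\dots$. Set $K_0=0$ and

$$L_k=\log(k+2),\qquad \mathcal K_k=\{K:\max_{x\in\mathcal X}\|K\zeta(x)\|\le L_k/4\},\qquad \chi(s)=\min\{1,(2-s)_+\}.$$

The *slope phase* of epoch $k$ issues $2^k$ independent probes $p$, uniform on $[-3L_k,3L_k]^n$. Over the resulting pairs $(p,x)$, it finds the minimum-norm solution $(\tilde b,\tilde K)$ of

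$$\min_{b,K}\sum w\,\|p+K\zeta(x)-b\|^2,\qquad w=\mathbb 1\{x\in\operatorname{int}\mathcal X\}\,\chi\Big(\frac{\|p+K_{k-1}\zeta(x)\|}{L_k}\Big).\tag{4}$$

The estimate $K_k$ is the projection of $\tilde K$ onto the closed convex set $\mathcal K_k$. Flat probing removes the error-in-variables bias, so repeated trials are unnecessary.

**Lemma 1.** *Under Assumptions 2 and 3, the error $\delta_k=\|K_k-K^*\|$ satisfies $\delta_k^2=O(2^{-k}L_k^{2n+3})$ a.s.*

*Proof.* See Appendix B.1.

To estimate $p_i^*$, issue $p=s\mathbf e_i$ and observe $x=S(Z-s\mathbf e_i)$. Given a slope estimate $K$, record the score

$$\psi=\mathbb 1\{x_i=\bar x_i,\ s+[K\zeta(x)]_i>0\}-\mathbb 1\{x_i=\underline x_i,\ s+[K\zeta(x)]_i<0\}.\tag{5}$$

Integrating over $s$ recovers $Z_i$ up to the slope error, regardless of how the other agents react.

**Lemma 2.** *Let Assumption 2 hold, and let $B$ exceed both $\|K\zeta\|$ and $\|K^*\zeta\|$ on $\mathcal X$. For every $Z$:*

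1. *$\big|\int_{\mathbb R}\psi\,ds-Z_i\big|\le2\max_{\mathcal X}\|(K-K^*)\zeta\|$.*
2. *$\psi=0$ when $|s|>|Z_i|+B$.*
3. *$|\psi|$ is nonincreasing in $|s|$ on each of $[B,\infty)$ and $(-\infty,-B]$.*

*Proof.* See Appendix B.2.

### 4.3 Algorithm and Regret Guarantees

Partition $\mathbb R$ into the *levels* $I_j=\{s:2^j-1\le|s|<2^{j+1}-1\}$, $j\ge0$. Level $j$ has length $2^{j+1}$.

> **Algorithm 1 (Affine incentives with tail probing).** Set $\hat p_0=0$. In epoch $k$, with $T=4^k$:
>
> 1. Run the slope phase to obtain $K_k$.
> 2. For each agent $i$ and each scheduled level $j$, issue $n_j$ independent probes $s\mathbf e_i$, with $s$ uniform on $I_j$. Let $\bar\psi_j$ be the average of the scores (5) with $K=K_k$. Set $\hat p_{k,i}=\sum_j2^{j+1}\bar\psi_j$.
> 3. Issue $\hat p_k$ for $T$ rounds.
>
> Throughout epoch $k$, report $\hat\Theta(t)=(-\hat p_{k-1},K_{k-1})$.

When $a$ is known, schedule the levels with $2^j\le M_k$ and use

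$$n_j=\lceil N_k2^{-ja/2}\rceil,\qquad (N_k,M_k)=\begin{cases}\big(2^k,\ T^{1/(3a)}\big),&a<4,\\[2pt] \big(2^k\sqrt{L_k/k},\ (N_k/L_k)^{1/6}\big),&a=4.\end{cases}\tag{6}$$

**Theorem 2.** *Let Assumptions 1–3 hold with $1<a\le4$. Algorithm 1 with schedule (6) satisfies*
$$\mathcal J_t=O(\rho_a(t)),\qquad\|\hat\Theta(t)-\Theta^*\|^2=O(\rho_a(t)/t)\quad\text{a.s.}$$

*Proof.* See Appendix A.2.

Theorems 1 and 2 solve Problem 1 for affine policies and $1<a\le4$. The case $a=4$ also covers Gaussian and bounded shocks, and $\rho_4(t)=o(\sqrt t\log t)$.

When $a$ is unknown, the scores can set the schedule. For each agent, visit the levels $j=0,1,\dots,k$ in order. Let $\hat\eta_j$ be the fraction of nonzero scores at level $j$. The *self-tuned schedule* is as follows.

- If $2^j\le k$, use $n_j=2^k$.
- Otherwise, stop if $\hat\eta_{j-1}<k^2T^{-1/3}$, and use $n_j=\lceil\sqrt{T\hat\eta_{j-1}}\,\rceil$ if not.

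**Theorem 3.** *Let Assumptions 1–3 hold with any $a\in(1,4]$. With the self-tuned schedule, Algorithm 1 satisfies $\hat\Theta(t)\to\Theta^*$ and $\mathcal J_t=O(t^{(a+2)/(3a)}\log^4t)$ a.s.*

*Proof.* See Appendix A.3.

## 5 Regret under Unbounded Shocks: The Convex-Incentive Case

A convex incentive can be steep without being large. A thin barrier keeps an agent just inside its limit, where its position reveals the shock.

> **Algorithm 2 (Barrier incentives).** Set $\hat p_0=0$. In epoch $k$, let $T=4^k$, $\Lambda=T+\|\hat p_{k-1}\|$ and $\Delta=\sigma/(\Lambda T)$.
>
> 1. Run the slope phase to obtain $K_k$.
> 2. For $T$ rounds, issue $\gamma_i(y)=\hat p_{k-1,i}\,y+\beta_i(y)$, where
> $$\beta_i(y)=\frac{\Lambda}{3\Delta^2}\Big[(y-\bar x_i+\Delta)_+^3+(\underline x_i+\Delta-y)_+^3\Big].$$
> 3. Let $\hat p_{k,i}$ be the average of $\gamma_i'(x_i)+[K_k\zeta(x)]_i$ over these rounds.
>
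> Report $\hat\Theta(t)$ as in Algorithm 1.

**Theorem 4.** *Let Assumption 1 hold and let $1<a<2$.*

*(i) Under Assumptions 2 and 3, Algorithm 2 satisfies $\hat\Theta(t)\to\Theta^*$ and*
$$\mathcal J_t=O\big(t^{2/a-1}+\sqrt t\,(\log\log t)^{2n+3}\big)\quad\text{a.s.}$$

*(ii) The conclusion of Theorem 1 holds for every convex policy and every positive sequence $b_t=o(t^{2/a-1})$.*

*Proof.* See Appendix A.4 for (i) and Appendix A.1 for (ii).

Higher moments imply lower ones, so Theorems 1, 2 and 4 give both thresholds.

**Corollary 1.** *Under Assumption 1, the order $\sqrt t\log t$ is attainable with $a$ moments by an affine policy if and only if $a\ge4$. It is attainable by a convex policy if and only if $a\ge4/3$.*

## 6 Concluding Remarks

For the affine incentives of [1], bounded shocks can be replaced by four moments, and no smaller order suffices for the same regret. Below four moments, the optimal regret balances large probes against an unseen tail. Convex barriers avoid that expense, but they rely on exact observation of actions near the boundary.

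We have not determined the exact order for affine policies with $a>4$, or for convex policies with $a\ge4/3$. Nor do we claim that the logarithmic loss in Theorem 3 is necessary.

## Appendix A: Proof of Main Theorems

We use three standard results.

- *Bernstein* [15]. A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance $s^2$, exceeds $\sqrt{2s^2x}+bx$ in absolute value with probability at most $2e^{-x}$.
- *Ville* [16]. A nonnegative supermartingale starting at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.
- *Marcinkiewicz–Zygmund* [16]. Partial sums of i.i.d. centered variables with a finite $a$-th moment, $1\le a<2$, are $o(t^{1/a})$ a.s.

### A.1 Proof of Theorem 1 and Theorem 4(ii)

Take $K^*\zeta(x)=x$, so that $S$ is the projection onto $\mathcal X$. For $h\ne0$, put $z_h=-\sigma h/(4\|h\|)$ if $\|h\|\le\sigma$, and $z_h=0$ otherwise.

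**Lemma 3.** *There are $\theta_0\ge1$, $r\in(0,\sigma/8]$ and $c>0$ such that, for all $\theta\in[\theta_0,\theta_0+1]$ and $h\neq0$,*
$$F(\theta\mathbf 1+h,Z)-F(\theta\mathbf 1,Z)\ge c\|h\|\quad\text{whenever }\|Z-\theta\mathbf 1-z_h\|\le r.$$

The proof is in Appendix B.3.

**The instances.** Let $\epsilon_0=r/(2\sqrt n)\le1/16$, and take

$$Z=W+(\theta_0+Y)\mathbf 1.$$

Here $W$ is uniform on the ball of radius $\sigma$. The variable $Y$ is independent of $W$, takes values in $\{0\}\cup[1,\infty)$, and has $\mathbb EY^a\le\epsilon_0$. Then $p^*=\theta\mathbf 1$ with $\theta=\theta_0+\mathbb EY\in[\theta_0,\theta_0+\epsilon_0]$, and Assumptions 2 and 3 hold.

For each $h$, the condition of Lemma 3 holds on the event

$$\{Y=0,\ \|W-z_h\|\le r/2\},\tag{7}$$

whose probability is at least $\kappa=\frac12\big(\frac r{2\sigma}\big)^n$.

**From incentive errors to regret.** For an affine policy and a cap $M\ge1$, define

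$$Q_t=\sum_{\tau\le t}\min\{\|p(\tau)-p^*\|^2,M^2\}.$$

Suppose that the next increment of $Q_t$ is $yM^2$, where $y\in[0,1]$. With conditional probability at least $\kappa$, the increment of $\mathcal J_t$ is at least $c^2yM^2$. Since $1-\kappa+\kappa e^{-y}\le e^{-\kappa y/2}$, the process $\exp\{(\kappa Q_t/2-\mathcal J_t/c^2)/M^2\}$ is a supermartingale. Ville's inequality gives, for every $A>0$,

$$\mathbb P\big(\mathcal J_t\ge c^2\kappa Q_t/4\text{ for all }t\text{ with }Q_t\ge A\big)\ge1-e^{-\kappa A/(4M^2)}.\tag{8}$$

Let $\hat\theta_t$ be the average of $p_1(1),\dots,p_1(t)$ after each has been clipped to $[\theta_0,\theta_0+1]$. Jensen's inequality gives

$$t\,|\hat\theta_t-\theta|^2\le Q_t.\tag{9}$$

**Blocks.** A *block of size $\epsilon$* is a family of measures $\nu_\vartheta$ on $[1,\infty)$, indexed by an interval, with constant total mass and $\int y^a\,d\nu_\vartheta\le\epsilon$. A *background* is a measure $\nu'$ on $[1,\infty)$ with $\int y^a\,d\nu'\le\epsilon_0-\epsilon$. Give $Y$ the law $\nu_\vartheta+\nu'$, with the remaining mass at $0$. A draw from the component $\nu_\vartheta$ is called a *block draw*.

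We treat three cases:

- (I) affine policies, $1<a<4$, $\rho=\rho_a$;
- (II) affine policies, $a=4$, $\rho=\rho_4$;
- (III) convex policies, $1<a<2$, $\rho(t)=t^{2/a-1}$.

**Lemma 4.** *In each case, for every $\epsilon\in(0,\epsilon_0]$ there is $c_\epsilon>0$ with the following property. For every $T_0$ there is a block of size $\epsilon$ such that, for every policy and background, with $\vartheta$ uniform,*
$$\mathbb P\big(\mathcal J_T\ge c_\epsilon\rho(T)\text{ for some }T\ge T_0\big)\ge1-6\epsilon.$$

*Proof of the theorems from Lemma 4.* For $l\ge1$, put $\epsilon_l=2^{-l}\epsilon_0$. Choose $T_0\ge l$ such that $c_{\epsilon_l}\rho(t)\ge l\,b_t$ for all $t\ge T_0$, and take the corresponding block. Add all these blocks, with independent uniform parameters.

Given their parameters, the blocks other than the $l$-th form a background. Hence, with probability at least $1-6\epsilon_l$, some $T\ge l$ has $\mathcal J_T\ge l\,b_T$. By Borel–Cantelli, $\limsup\mathcal J_t/b_t=\infty$ a.s. under the joint law. By Fubini's theorem, the same holds for almost every fixed parameter sequence. ∎

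*Proof of Lemma 4, Case (I).* Let $M$ be large. The block is an atom of mass $q=\epsilon(2M)^{-a}$ at $\vartheta\in[M,2M]$. Thus $\theta$ is uniform on an interval of length $qM$. Put

$$T=\lceil M^{3a}\rceil,\qquad A=T(\epsilon qM)^2 .$$

Call a round *large* if $\max_ip_i>M/2$. For large $M$, each large round adds at least $M^2/9$ to $Q_T$. In any other round, a block draw produces the upper corner $\bar x$, whatever the value of $\vartheta$.

Define a *blind run* that uses the same randomness but answers every block draw with $\bar x$. It is independent of $\vartheta$. Let $\mathcal B$ be the event that one of its first $\lceil M^a\rceil$ large rounds contains a block draw. Incentives are chosen before the draws, and a round has at most three draws. Hence $\mathbb P(\mathcal B)\le3\lceil M^a\rceil q\le3\epsilon$.

Suppose that $\mathcal B$ fails and $Q_T<A$. The true run then has at most $9A/M^2\le18\epsilon^4M^a\le M^a$ large rounds up to time $T$. By induction on the rounds, the two runs coincide up to time $T$. By (9), the blind value of $\hat\theta_T$ is within $\epsilon qM$ of $\theta$. By independence, this last event has probability at most $2\epsilon$.

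Therefore $\mathbb P(Q_T\ge A)\ge1-5\epsilon$. Also $A\ge\epsilon^44^{-a}\rho_a(T)$, and $A/M^2\to\infty$ as $M\to\infty$. Applying (8) with $M$ large proves the claim.

*Case (II).* Here the unknown part of the mean is spread over many scales. Let $N$ be a large integer, and put $M=4^N$ and $\bar\vartheta=\epsilon\,64^{-N}/6$. For $\vartheta\in[0,\bar\vartheta]$, place atoms at $2^j$, $N\le j\le2N$, with tail masses

$$\pi_j=\nu_\vartheta([2^j,\infty))=\frac{\epsilon}{3N}16^{-j}+\frac{\vartheta}{N}2^{1-j}\,\mathbb 1\{j>N\}.$$

The second term is at most the first. Hence the atom at $2^j$ has mass at least $\epsilon16^{-j}/(4N)$, and $\int y^4d\nu_\vartheta\le\sum_j16^j\pi_j\le\epsilon$. The total mass $\pi_N$ is constant. Moreover,

$$\int y\,d\nu_\vartheta=2^N\pi_N+\sum_{j=N+1}^{2N}2^{j-1}\pi_j=\text{const}+\vartheta.$$

We may therefore index the instances by $\theta$, which ranges over an interval of length $\bar\vartheta$.

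*Step 1: information in one round.* Let $j(p)$ be the least $j\in[N,2N]$ with $2^j\ge2\max_ip_i$, or $2N$ if there is none. For each draw, reveal $W$ and whether it is a block draw. Also reveal $\min\{Y,2^{j(p)}\}$ for a block draw, and $Y$ otherwise. For large $N$ these data determine the response, because censoring only merges values that all produce $\bar x$.

If $j(p)=N$, the law of these data does not depend on $\theta$. Otherwise $\max_ip_i>2^{j(p)-2}$, and for large $N$ this gives $2^{j(p)}\le8\min\{\|p-p^*\|,M\}$.

Replacing $\theta$ by $\theta'$ changes the probability of the revealed block value $2^j$ by at most $2^{1-j}|\theta-\theta'|/N$. The chi-square divergence for one draw is thus at most

$$\sum_{j=N}^{j(p)}\frac{4^{1-j}|\theta-\theta'|^2/N^2}{\epsilon16^{-j}/(4N)}\le\frac{C|\theta-\theta'|^2}{\epsilon N}\min\{\|p-p^*\|^2,M^2\}.$$

Let $\mathcal L_t=d\mathbb P_\theta/d\mathbb P_{\theta'}$ be the likelihood ratio of the revealed history, and compute $Q_t$ with $p^*=\theta\mathbf 1$. Under $\mathbb P_\theta$, the ratio for one draw has mean one plus the chi-square divergence. So there is an absolute constant $C_1$, which accounts for three draws per round, such that

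$$\mathcal L_t\exp\big\{-C_1|\theta-\theta'|^2Q_t/(\epsilon N)\big\}\ \text{ is a }\mathbb P_\theta\text{-supermartingale.}\tag{10}$$

*Step 2: many horizons.* For $1\le k\le N$, set

$$s_k=\bar\vartheta\,4^{-N-k},\qquad A_k=\frac{\epsilon N\log N}{32C_1s_k^2},\qquad T_k=\lceil A_k/s_k^2\rceil.$$

Let $E_k(\theta)=\{Q_{T_j}\le A_j\text{ for all }j\le k\}$. Let $D_k(\theta)$ be the event that $k$ is the first index with $|\hat\theta_{T_k}-\theta|>2s_k$. For fixed $\theta$, the events $D_k(\theta)$ are disjoint.

Put $\theta'=\theta+4s_k$. On $E_k(\theta)$, (9) gives $|\hat\theta_{T_j}-\theta|\le s_j$ for $j\le k$. It follows that $|\hat\theta_{T_k}-\theta'|\ge3s_k$, while $|\hat\theta_{T_j}-\theta'|\le2s_j$ for $j<k$. Thus $E_k(\theta)\subset D_k(\theta')$. By Cauchy–Schwarz and (10),

$$\mathbb P_\theta(E_N(\theta))^2\le\mathbb E_\theta\big[\mathcal L_{T_k}\mathbb 1_{E_k(\theta)}\big]\,\mathbb P_{\theta'}(E_k(\theta))\le\sqrt N\,\mathbb P_{\theta'}(D_k(\theta')).$$

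Integrate over $\theta$, omitting the top part of its interval of length $4s_1$, and sum over $k$. Changing variables to $\theta'$ and using disjointness gives

$$N\int\mathbb P_\theta(E_N(\theta))^2\,d\theta\le\sqrt N\,\bar\vartheta.$$

The average of $\mathbb P_\theta(E_N(\theta))$ over the whole interval is therefore at most $N^{-1/4}+4^{-N}$, which is below $\epsilon$ for large $N$.

Outside $E_N(\theta)$, some $k$ has $Q_{T_k}>A_k\ge A_1$. For large $N$ we have $\log T_k\le CN$ and $A_k^2\ge T_k\,\epsilon N\log N/(64C_1)$. Hence $A_k\ge\sqrt\epsilon\,\rho_4(T_k)/C$. Since $A_1/M^2\to\infty$ and $T_1\to\infty$, applying (8) with $A=A_1$ proves the claim.

*Case (III).* Use the block of Case (I), now with $T=\lceil M^a\rceil$. With probability at least $1-3\epsilon$, no block draw occurs up to time $T$.

For any two possible values $\theta<\theta'$, the vector $h=(\theta'-\theta)\mathbf 1$ has the same $z_h=-\sigma\mathbf 1/(4\sqrt n)$. For large $M$, with probability at least $1-\epsilon$, event (7) occurs for at least $\kappa T/2$ of the charged draws.

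Condition on all randomness except $\vartheta$, and suppose that both events hold. Neither $Z(\tau)$ nor the planner's social costs up to time $T$ then depend on $\vartheta$. Only the oracle's costs do. The triangle inequality and Lemma 3 give

$$\sqrt{\mathcal J_T(\theta)}+\sqrt{\mathcal J_T(\theta')}\ge c\sqrt{\kappa T/2}\;|\theta-\theta'|.$$

So the set of $\theta$ with $\mathcal J_T(\theta)\le c^2\kappa T(\epsilon qM)^2/8$ has diameter at most $\epsilon qM$, and hence probability at most $\epsilon$. Finally, $T(qM)^2\ge\epsilon^24^{-a}T^{2/a-1}$. ∎

### A.2 Proof of Theorem 2

Every round $t$ of epoch $k$ has $t\asymp T=4^k$. By (3), the regret of that epoch is at most

$$C\Big(2^kL_k^2+\sum_{i,j}4^jn_j+T\|\hat p_k-p^*\|^2\Big).\tag{11}$$

By Lemma 1, both $2^kL_k^2$ and $T\delta_k^2$ are $o(\rho_a(T))$ a.s.

Fix $i$ and condition on the history through the slope phase. We may work on $\{\delta_k\le1\}$, which holds for all large $k$. On this event, the constant $B$ of Lemma 2 can be chosen deterministically. Let $\mu_j=\mathbb E\psi$ and $\eta_j=\mathbb E|\psi|$ for a probe at level $j$. Put $\omega_j=2^{ja}\,\mathbb P(\|Z\|+B+1\ge2^j)$. Lemma 2 and Assumption 3 give

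$$\Big|\sum_{j\ge0}2^{j+1}\mu_j-p_i^*\Big|\le C\delta_k,\qquad|\mu_j|\le\eta_j\le\omega_j2^{-ja},\qquad\sum_j\omega_j<\infty.\tag{12}$$

The omitted levels therefore contribute a bias of at most $CM_k^{1-a}$. The sampling error $\mathcal E_k=\sum_{2^j\le M_k}2^{j+1}(\bar\psi_j-\mu_j)$ and the probing cost satisfy

$$\operatorname{Var}\mathcal E_k\le\frac4{N_k}\sum_{2^j\le M_k}\omega_j2^{j(2-a/2)},\qquad\sum_j4^jn_j\le2N_k\sum_{2^j\le M_k}2^{j(2-a/2)}.$$

*(i) The case $a<4$.* Here $N_k=M_k^{3a/2}$, so the probing cost is $O(M_k^{a+2})=O(\rho_a(T))$. By Chebyshev's inequality,

$$\mathbb P\big(|\mathcal E_k|>M_k^{1-a}\big)\le4\sum_{2^j\le M_k}\omega_j\,(2^j/M_k)^{2-a/2}.$$

Since $M_k$ grows geometrically, the sum of the right side over $k$ is at most $C\sum_j\omega_j<\infty$. By Borel–Cantelli, $\|\hat p_k-p^*\|=O(M_k^{1-a}+\delta_k)$ a.s. Finally, $TM_k^{2-2a}=\rho_a(T)$.

*(ii) The case $a=4$.* The probing cost is $O(kN_k)=O(2^k\sqrt{kL_k})=O(\rho_4(T))$. The variance is at most $C/N_k$. Each centered summand of $\mathcal E_k$ is bounded by $4M_k^3/N_k=4/\sqrt{N_kL_k}$.

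Bernstein's inequality with $x=2L_k$ and Borel–Cantelli give $|\mathcal E_k|=O(\sqrt{L_k/N_k})$ a.s. The bias $CM_k^{-3}$ has the same order, and $TL_k/N_k=2^k\sqrt{kL_k}$.

In both cases, (11) is $O(\rho_a(T))$ and $\|\hat p_k-p^*\|^2+\delta_k^2=O(\rho_a(T)/T)$. Summing over the geometrically growing epochs proves the theorem. ∎

### A.3 Proof of Theorem 3

Keep the notation of A.2, and put $M=T^{1/(3a)}$ and $\lambda=k^2T^{-1/3}$. Relations (11) and (12) still hold, as does $t\asymp T$.

Every visited level has $n_j\ge T^{1/3}$. Apply Bernstein's inequality with $x=k$ to each level, conditionally on the earlier ones. A union bound and Borel–Cantelli show that a.s., for all large $k$ and all visited $j$,

$$|\bar\psi_j-\mu_j|+|\hat\eta_j-\eta_j|\le C\Big(\sqrt{k\eta_j/n_j}+k/n_j\Big)\le\frac{\eta_j}2+\frac\lambda4.\tag{13}$$

This has two consequences.

- If $\hat\eta_j\ge\lambda$, then $\eta_j\ge\lambda/2$ and $\eta_j/3\le\hat\eta_j\le2\eta_j$.
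- If $\hat\eta_j<\lambda$, then $\eta_j\le3\lambda$.

By part 3 of Lemma 2, $\eta_j\le\eta_{j-1}$ whenever $2^j>k$ and $k$ is large.

A visited level with $2^j>k$ has $\lambda/2\le\eta_{j-1}\le C2^{-ja}$. For large $k$, all visited levels therefore have $2^j\le M<2^k$, and the stopping rule is triggered before the levels run out. Consequently, every unvisited level has $\eta_j\le3\lambda$.

For visited levels with $2^j>k$, we also obtain

$$n_j\le C\sqrt T\,2^{-ja/2},\qquad \eta_j/n_j\le\sqrt{3\eta_{j-1}/T}\le CT^{-1/2}2^{-ja/2}.$$

The final bound on $\eta_j/n_j$ holds for $2^j\le k$ as well, by (12).

The probing cost is thus at most $Ck^2\sqrt T+Ck\sqrt T\,M^{2-a/2}\le Ck^2M^{a+2}$. By (13), the sampling error is at most

$$C\sqrt k\,T^{-1/4}\sum_{2^j\le M}2^{j(1-a/4)}+CkMT^{-1/3}\le Ck^{3/2}M^{1-a}.$$

The unvisited levels contribute at most

$$\sum_j2^{j+1}\min\{3\lambda,C2^{-ja}\}\le C(\lambda M+M^{1-a})\le Ck^2M^{1-a}.$$

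Hence $\|\hat p_k-p^*\|=O(k^2M^{1-a}+\delta_k)\to0$, and (11) is $O(k^4M^{a+2})$. Summing over epochs completes the proof. ∎

### A.4 Proof of Theorem 4(i)

Each $\beta_i$ is convex and $C^2$. It satisfies $\beta_i(0)=0$ and $0\le\beta_i\le1/T$, and its slopes at the two endpoints are $-\Lambda$ and $\Lambda$.

Epoch $k$ ends by time $CT$. Since $\mathbb E\|Z\|<\infty$, we have $\max_{\tau\le CT}\|Z(\tau)\|=o(T)$ a.s. For large $k$, both boundary cases of (2) are therefore impossible in step 2 of Algorithm 2. Hence $\gamma_i'(x_i)+[K^*\zeta(x)]_i=Z_i$ in each of these $T$ consecutive rounds. The Marcinkiewicz–Zygmund law gives

$$\|\hat p_k-p^*\|=O(T^{1/a-1}+\delta_k)\quad\text{a.s.}$$

Together with Lemma 1, this proves consistency.

Let $x$ be a response in step 2, and let $x'=S(Z-\hat p_{k-1})$ be the response without the barrier. Adding their variational inequalities and using convexity gives

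$$m\|x-x'\|^2\le\sum_iR_{ii}\,\beta_i'(x_i)(x_i'-x_i)\le\sum_iR_{ii}\big(\beta_i(x_i')-\beta_i(x_i)\big)\le C/T.$$

The sequence $\hat p_k$ is a.s. bounded, so the social cost differs from $F(\hat p_{k-1},Z)$ by $O(T^{-1/2})$. By (3) and Lemma 1, epoch $k$ has regret

$$O\big(2^kL_k^2+1+T\|\hat p_{k-1}-p^*\|^2\big)=O\big(T^{2/a-1}+\sqrt T\,L_k^{2n+3}\big).$$

Summing over epochs gives the result. ∎

## Appendix B: Proof of Auxiliary Results

### B.1 Proof of Lemma 1

The set $\mathcal Y=K^*\zeta(\operatorname{int}\mathcal X)$ is bounded. It is open because the Jacobian is nonsingular by Assumption 2. By (2), $S(y)$ is interior exactly when $y\in\mathcal Y$, and in that case $K^*\zeta(S(y))=y$.

Put $\xi(y)=\Phi(S(y))$ and $H=\int_{\mathcal Y}\xi\xi^\top dy$. No nonzero polynomial vanishes on $\operatorname{int}\mathcal X$, so $H\succ0$.

Take $k$ large enough that $K^*\in\mathcal K_k$, write $L=L_k$, and condition on the earlier epochs. The function $g(y)=(K_{k-1}-K^*)\zeta(S(y))$ satisfies $\|g\|\le\min\{L/2,C\delta_{k-1}\}$. For a probe with $y=Z-p\in\mathcal Y$,

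$$w=\chi(\|Z+g(y)\|/L),\qquad p+K\zeta(x)-b=Z-(b,\,K^*-K)\,\xi(y).$$

Define

$$\hat U=(6L)^n2^{-k}\sum wZ\xi^\top,\qquad\hat V=(6L)^n2^{-k}\sum w\,\xi\xi^\top.$$

Whenever $\hat V$ is invertible, the solution of (4) satisfies $(\tilde b,K^*-\tilde K)=\hat U\hat V^{-1}$.

For any $p\in\mathbb R^n$, a positive weight forces $\|p\|\le9L/4$ and $\|Z\|\le5L/2$. So the integral over the probing cube equals the integral over $\mathbb R^n$. Substituting $y=Z-p$, the means of $\hat U$ and $\hat V$ are

$$U=\mathbb E\int_{\mathcal Y}\chi\Big(\frac{\|Z+g\|}{L}\Big)Z\xi^\top dy,\qquad V=\mathbb E\int_{\mathcal Y}\chi\Big(\frac{\|Z+g\|}{L}\Big)\xi\xi^\top dy.$$

Let $U_0$ and $V_0$ be these expressions with $g=0$, and write $\chi_0=\chi(\|Z\|/L)$. The first coordinate of $\xi$ is $1$, so

$$V_0=\mathbb E[\chi_0]\,H,\qquad U_0=\Gamma V_0,\qquad\Gamma=\big(\mathbb E[\chi_0Z]/\mathbb E[\chi_0],\ 0\big).$$

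As $k\to\infty$, $V_0\to H$ and $\Gamma$ stays bounded.

The weights with and without $g$ differ by at most $\|g\|/L$. They agree unless $L/2\le\|Z\|\le5L/2$. With $\alpha_k=\mathbb P(\|Z\|\ge L/2)\to0$, it follows that

$$\|U-U_0\|\le C\alpha_k\delta_{k-1},\qquad\|V-V_0\|\le C\alpha_k\min\{1,\delta_{k-1}\}.$$

The matrices $\hat U$ and $\hat V$ average $2^k$ independent terms bounded by $CL^{n+1}$. Bernstein's inequality with $x=2L$ and Borel–Cantelli give, a.s. for large $k$,

$$\|\hat U-U\|+\|\hat V-V\|\le C\bar\delta_k,\qquad\bar\delta_k=2^{-k/2}L_k^{n+3/2}.$$

In particular, $\hat V\to H$. Now use the identity

$$\hat U\hat V^{-1}-\Gamma=\big(\hat U-U_0-\Gamma(\hat V-V_0)\big)\hat V^{-1}.$$

The slope columns of $\Gamma$ vanish, and projection onto $\mathcal K_k$ does not increase the distance to $K^*$. Therefore $\delta_k\le\delta_{k-1}/2+C\bar\delta_k$ for large $k$. Since $\bar\delta_{k-1}/\bar\delta_k\to\sqrt2<2$, we conclude that $\delta_k=O(\bar\delta_k)$. ∎

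### B.2 Proof of Lemma 2

Let $x^+$ be the equilibrium with agent $i$ frozen at $\bar x_i$. It depends on $Z$ but not on $s$. By (2) and uniqueness, $x_i=\bar x_i$ exactly when $s\le Z_i-[K^*\zeta(x^+)]_i$, and then $x=x^+$. Define $x^-$ in the same way at $\underline x_i$. Then

$$\psi=1\iff-[K\zeta(x^+)]_i<s\le Z_i-[K^*\zeta(x^+)]_i,$$
$$\psi=-1\iff Z_i-[K^*\zeta(x^-)]_i\le s<-[K\zeta(x^-)]_i.$$

The lengths of these possibly empty intervals differ from $(Z_i)_+$ and $(-Z_i)_+$, respectively, by at most $\max_{\mathcal X}\|(K-K^*)\zeta\|$. This proves part 1. Both intervals lie in $[-|Z_i|-B,\,|Z_i|+B]$, which proves part 2. The left endpoint of the first and the right endpoint of the second lie in $(-B,B)$, which proves part 3. ∎

### B.3 Proof of Lemma 3

The cost $\Psi$ has a positive minimum on the sphere of radius $\sigma/8$. By convexity, there is $c_0>0$ such that

$$\Psi(x,u)\ge c_0\|(x,u)\|\quad\text{whenever }\|(x,u)\|\ge\sigma/8.\tag{14}$$

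Set $\theta_0=\max\{1,\,4(1+2L_\Psi\sigma)/c_0\}$. The function $\phi(x)=\Psi(x,\theta x)$ is convex and $2L_\Psi\theta$-Lipschitz, with $\phi(0)=0$. Write $z=Z-\theta\mathbf 1$, $p=\theta\mathbf 1+h$ and $x=S(z-h)$. Since $\|z\|\le3\sigma/8$, we have $F(\theta\mathbf 1,Z)=\phi(z)$.

*(i) The case $\|h\|\le\sigma$.* Put $\lambda=4\|h\|/\sigma\le4$, so that $-h=\lambda z_h$. Then

$$x=z-h=(1+\lambda)z+\lambda(z_h-z),$$

with $(1+\lambda)z\in\mathcal X$ and $\|z\|\ge\sigma/8$. Convexity gives $\phi((1+\lambda)z)\ge(1+\lambda)\phi(z)$. If $r\le c_0\sigma/(32L_\Psi)$, then (14) yields

$$\phi(x)-\phi(z)\ge\lambda\theta\,(c_0\sigma/8-2L_\Psi r)\ge c_0\theta\|h\|/4.$$

Also $|F(p,Z)-\phi(x)|\le L_\Psi\|h\circ x\|\le2L_\Psi\sigma\|h\|$. By the choice of $\theta_0$, $F(p,Z)-\phi(z)\ge\|h\|$.

*(ii) The case $\|h\|>\sigma$.* Now $\|z\|\le r$. Require $r\le\sigma'=\sigma/(2\sqrt n)$, and choose $i$ with $|h_i|\ge\|h\|/\sqrt n$. Then $|x_i|\ge\sigma'$ and $\|x\|\ge\sigma/2$. Moreover, $|h_i|\le(\theta_0+2)\max\{1,|p_i|\}$. By (14),

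$$F(p,Z)\ge c_0\sigma'\max\{1,|p_i|\}\ge c_1\|h\|,\qquad c_1=\frac{c_0\sigma'}{\sqrt n\,(\theta_0+2)}.$$

Decrease $r$ until $2L_\Psi(\theta_0+1)r\le c_1\sigma/2$. Then $\phi(z)\le c_1\|h\|/2$. The lemma follows with $c=\min\{1,c_1/2\}$. ∎
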